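\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Regularity of Homotopy Paths for Eigenvector-Dependent Nonlinear Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Zhang and Huo that, for almost all initial matrices, their homotopy for the two dimensional discretized Gross-Pitaevskii equation has regular and bounded paths for $0\le t<1$. The proof applies to every irreducible real symmetric coefficient matrix, and only the diagonal of the initial matrix has to be random. The restrictions on the grid size and on the signs of the random entries are thereby removed. The paths neither cross nor branch, although an example shows that two initial points can be the two ends of one path.
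\end{abstract}

{\bf Key Words} eigenvector-dependent nonlinear eigenvalue problem, Gross-Pitaevskii equation, homotopy continuation method, Sard's theorem

{\bf Subject Classification (AMS):} 65H17, 65H20, 65N25

\section{Introduction}

This paper deals with the computation of stationary states of a Bose-Einstein condensate by path following. The real stationary states solve the Gross-Pitaevskii eigenvalue problem
\begin{equation}\label{eq:gpe}
-\tfrac12\Delta\phi+V\phi+\beta\phi^3=\lambda\phi\ \text{ in }\Omega,\qquad
\phi=0\ \text{ on }\partial\Omega,\qquad \int_\Omega\phi^2=1,
\end{equation}
where $V$ is the trapping potential and $\beta\in\R$ is the interaction strength; see \cite{BC}. Finite differences turn (\ref{eq:gpe}) into
\begin{equation}\label{eq:discrete}
D\varphi+\beta\varphi^3=\lambda\varphi,\qquad \varphi^\T\varphi=c,
\end{equation}
where $\varphi\in\R^N$, $c>0$, and the cube is taken componentwise.

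Zhang and Huo \cite{ZH} proposed to compute many solutions of (\ref{eq:discrete}) by deforming a random linear eigenvalue problem into it. Their homotopy is of the probability-one type of Chow, Mallet-Paret and Yorke \cite{CMY}. Their main theorem \cite[Theorem 3.15]{ZH} concerns an $m\times n$ grid with $m\ge n\ge6$ and a random matrix with tridiagonal blocks. It says that, for almost all parameters outside the positive orthant, $0$ is a regular value of the homotopy for $t\in[0,1)$, so that the paths do not intersect, and that the paths are bounded. The difficulty comes from vanishing components of $\varphi$. It is treated in \cite{ZH} through six lemmas, which include a classification of the patterns formed by the zeros of $\varphi$ on the grid and a matrix elimination for patterns that touch. We know of no other proof.

Several related genericity results are available. Lindblad and Guerrero \cite{LG} showed that, for a connected graph and a random potential $V$ with absolutely continuous law, $\Delta+tV$ almost surely has simple eigenvalues and nowhere vanishing eigenvectors for all but finitely many $t$. A homotopy, however, has to pass through the exceptional values of $t$. Closest to our argument is the work of Lerario \cite{Le}, who proved that a smooth function becomes a Morse function on a given submanifold of $\R^N$ when a generic diagonal quadratic form is added. This corresponds to one fixed value of $t$. The device of working on one coordinate subspace at a time, with the diagonal coefficients split into two groups, appears in \cite{Le}, and Lemma \ref{lem:main} below follows that pattern.

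The new point is how to treat all $t\in[0,1)$ at once. Fix the set $S$ of indices at which $\varphi$ is nonzero, and suppose that some index is missing from it. The equations indexed by $S$, together with the normalization, generically define a curve. Since the grid is connected, an index adjacent to $S$ supplies one more equation, which cuts this curve down to countably many points. These points do not depend on the random diagonal entries outside $S$, and almost every choice of those entries makes all of them regular. The shape of $S$ plays no role. The only substantial tool is the parametrized Sard theorem, which \cite{ZH} also uses, and no lemma of \cite{ZH} is needed. We obtain their theorem for all $m$ and $n$ and without the sign restriction, and we find that a random diagonal matrix suffices in every space dimension.

Non-intersection has its usual meaning here: the zero set of the homotopy is a one dimensional manifold, so paths cannot cross, touch or branch. Two initial points may still be the two ends of one arc, and we show that this does occur in the setting of \cite{ZH}. We also prove that the paths from the $N$ initial eigenvectors are pairwise disjoint once the signs of these vectors are suitably chosen.

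Section 2 recalls the discretization. Section 3 contains the whole proof. Section 4, on which the proof does not depend, gives the example of an arc with two initial points, and Section 5 concludes.

\section{Discretization of the nonlinear eigenvalue problem}

Let $\Omega$ be a rectangle with inner grid points $(x_i,y_j)$, $1\le i\le m$, $1\le j\le n$, and step sizes $h_1,h_2$. Central differences give (\ref{eq:discrete}) with $N=mn$, $c=1/(h_1h_2)$ and
\begin{equation}\label{eq:D}
(D\varphi)_{ij}=\frac{2\varphi_{ij}-\varphi_{i-1,j}-\varphi_{i+1,j}}{2h_1^2}
+\frac{2\varphi_{ij}-\varphi_{i,j-1}-\varphi_{i,j+1}}{2h_2^2}+V(x_i,y_j)\varphi_{ij},
\end{equation}
where the boundary values are zero. From now on the grid points carry a single index, the point $(x_i,y_j)$ having number $j+(i-1)n$.

\begin{remark}\label{rem:irr}
The matrix $D$ is real and symmetric. Since the grid is connected, $D$ is also irreducible: for every nonempty proper subset $S$ of $\{1,\dots,N\}$ there are $j\notin S$ and $k\in S$ with $D_{jk}\ne0$. The same holds for central differences on a box in any dimension. No other property of $D$ is used in Section 3.
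\end{remark}

\section{Homotopy methods}

We first let only the diagonal of the initial matrix vary. The homotopies of \cite{ZH} are then covered by Fubini's theorem.

\subsection{The homotopy with random diagonal}

Fix real symmetric $N\times N$ matrices $D$ and $E$, and numbers $\beta\in\R$ and $c>0$. For $a\in\R^N$ put $A=E+\diag(a)$ and
\begin{equation}\label{eq:H}
H(\varphi,\lambda,t)=
\begin{pmatrix}
(1-t)A\varphi+D\varphi+t\beta\varphi^3-\lambda\varphi\\[2pt]
\frac12\,(c-\varphi^\T\varphi)
\end{pmatrix}.
\end{equation}
The zeros at $t=1$ are the solutions of (\ref{eq:discrete}). The zeros at $t=0$ are the normalized eigenpairs of $A+D$ and are called \emph{initial points}. A \emph{homotopy path} is a connected component of the zero set of $H$ in $0\le t<1$.

Recall that $0$ is a regular value of a mapping if the Jacobian matrix has full row rank at every zero. We use the following standard result; see \cite{CMY}.

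\begin{theorem}[Parametrized Sard's Theorem]\label{thm:sard}
Let $U\subset\R^p$ and $W\subset\R^q$ be open, and let $f:U\times W\to\R^r$ be a $C^\infty$ mapping with regular value $0$. Then $0$ is a regular value of $f(\cdot,w)$ for almost all $w\in W$.
\end{theorem}

Write $x=(\varphi,\lambda,t)$. Denote the first $N$ components of $H$ by $H_1,\dots,H_N$ and the last one by $H_0$. Note that $H_0$ does not contain $a$, and that $H_i$ contains $a$ only in the term $(1-t)a_i\varphi_i$. For a nonempty set $S\subset\{1,\dots,N\}$, let $\varphi_S$, $a_S$, $H_S$ be the subvectors indexed by $S$, and let
\[
X_S=\{x:\ t<1,\ \ \varphi_i\ne0\text{ for }i\in S,\ \ \varphi_i=0\text{ for }i\notin S\}.
\]
In the coordinates $x_S=(\varphi_S,\lambda,t)$, this is an open subset of $\R^{|S|+2}$. The sets of bad parameters to which we apply Fubini's theorem are finite unions of projections of locally closed subsets of a Euclidean space. They are therefore $\sigma$-compact, hence measurable.

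\begin{lemma}\label{lem:main}
Let $X$ be an open subset of $X_S$, and let $g$ be a polynomial in $x_S$ that does not depend on $a$. Suppose that the gradients of $H_0$ and $g$ with respect to $x_S$ are linearly independent at every point of $X$ where $H_0=g=0$. Then, for almost all $a\in\R^N$, the square matrix $\partial(H,g)/\partial x$ is nonsingular at every point of $X$ where $H=0$ and $g=0$.
\end{lemma}

\begin{proof}
Let $Z$ be the complement of $S$. The mapping $G=(H_S,H_0,g):X\to\R^{|S|+2}$ depends on $a_S$ but not on $a_Z$. At a zero of $G$, the matrix
\[
\frac{\partial G}{\partial(x_S,a_S)}=
\begin{pmatrix}
* & (1-t)\diag(\varphi_S)\\
\partial(H_0,g)/\partial x_S & 0
\end{pmatrix}
\]
has full row rank. By Theorem \ref{thm:sard}, for almost all $a_S$ the square matrix $J=\partial G/\partial x_S$ is nonsingular at every zero of $G$. If $Z$ is empty, this is the claim.

Otherwise fix such an $a_S$. The zeros of $G$ are isolated, hence at most countable, and they do not depend on $a_Z$. At each of them, order the equations as $(G,H_Z)$ and the unknowns as $(x_S,\varphi_Z)$. Then
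\[
\frac{\partial(H,g)}{\partial x}=
\begin{pmatrix}
J & P\\
Q & R+(1-t)\diag(a_Z)
\end{pmatrix},
\]
where $J,P,Q,R$ do not depend on $a_Z$, because $\varphi_Z=0$. The determinant is a polynomial in $a_Z$, in which $\prod_{i\in Z}a_i$ has the coefficient $(1-t)^{|Z|}\det J\ne0$. So it vanishes only on a null set of $a_Z$. The union of these null sets over the zeros of $G$ is null, and Fubini's theorem finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $D$ and $E$ be real symmetric with $D$ irreducible, and let $\beta\in\R$, $c>0$. For almost all $a\in\R^N$, the homotopy $H:\R^N\times\R\times[0,1)\to\R^{N+1}$ in (\ref{eq:H}) has the following properties.
\begin{enumerate}[(i)]
\item $0$ is a regular value of $H$ and of $H(\cdot,\cdot,0)$.
\item The eigenvalues of $A+D$ are simple, and $H^{-1}(0)$ is a smooth one dimensional manifold whose boundary is the set of initial points. Hence the paths from two different initial points do not intersect, unless they are the same arc traced from its two ends. For a suitable choice of the signs of the $N$ normalized eigenvectors of $A+D$, the $N$ paths starting from them are pairwise disjoint.
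\item Every homotopy path is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). Every zero of $H$ has $\varphi\ne0$ and so lies in one of the finitely many sets $X_S$. It suffices to treat each $S$ separately.

If $S=\{1,\dots,N\}$, then $X_S$ is open in $\R^{N+2}$, and on it
\[
\frac{\partial H}{\partial(\varphi,a)}=
\begin{pmatrix}
* & (1-t)\diag(\varphi)\\
-\varphi^\T & 0
\end{pmatrix}
\]
has full row rank. Theorem \ref{thm:sard} applies directly.

If $S$ is a proper subset, choose $j\notin S$ and $k\in S$ with $D_{jk}\ne0$. On $X_S$ we have
\[
H_j=\ell(t)^\T\varphi_S,\qquad \ell(t)=\big(D_{ji}+(1-t)E_{ji}\big)_{i\in S}.
\]
Since $\ell$ is affine and $\ell(1)\ne0$, there is at most one $\tau$ with $\ell(\tau)=0$. Apply Lemma \ref{lem:main} to
\[
g=\ell(t)^\T\varphi_S\quad\text{on}\quad X=\{x\in X_S:\ell(t)\ne0\}.
\]
Its hypothesis holds because, where $g=0$, the gradients $\ell(t)$ and $-\varphi_S$ of $g$ and $H_0$ with respect to $\varphi_S$ are nonzero and orthogonal. If $\tau$ exists, apply the lemma also to $g=t-\tau$ on $X_S$. Here the hypothesis holds because $H_0$ has nonzero gradient and does not contain $t$. Every zero of $H$ in $X_S$ is covered by one of these two applications. So, for almost all $a$, the rows of $\partial H/\partial x$ at each such zero are rows of a nonsingular matrix, and they are linearly independent.

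Finally, Lemma \ref{lem:main} with $g=t$, applied on every $X_S$, shows that for almost all $a$ the matrix $\partial H/\partial(\varphi,\lambda)$ is nonsingular at all initial points.

(ii). This is a consequence of (i). If an initial point $(\varphi,\lambda,0)$ had a second eigenvector $w\perp\varphi$ for $\lambda$, then $(w,0)$ would be a null vector of $\partial H/\partial(\varphi,\lambda)$. So the eigenvalues are simple. By the implicit function theorem, $H^{-1}(0)$ is a smooth one dimensional manifold with the stated boundary. Its components are disjoint, and each has at most two boundary points \cite[Appendix]{Mi}.

Now choose one normalized eigenvector for each eigenvalue. Whenever two chosen vectors $\varphi$ and $\psi$ are the ends of one arc, replace $\psi$ by $-\psi$. Since $H^{-1}(0)$ is invariant under a change of sign of the eigenvector, the path from $-\psi$ ends at $-\varphi$, which is not a chosen vector. After these replacements the $N$ paths are pairwise disjoint.

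(iii). At a zero of $H$ we have $\|\varphi\|_2^2=c$ and
\[
c\lambda=\varphi^\T\big((1-t)A+D\big)\varphi+t\beta\sum_i\varphi_i^4 .
\]
Since $\sum_i\varphi_i^4\le c^2$, it follows that $|\lambda|\le\|A\|_2+\|D\|_2+|\beta|c$.
\end{proof}

\begin{remark}
Irreducibility cannot be dropped. Take $N=2$, $D=E=0$, $\beta>0$ and $a_2>a_1$. Then $\varphi=(\sqrt c,0)^\T$, $\lambda=(1-t)a_1+t\beta c$ is a zero of $H$ for every $t$. The gradient of $H_2$ vanishes there at the value $t\in(0,1)$ with $(1-t)(a_2-a_1)=t\beta c$.
\end{remark}

\subsection{The homotopies with random tridiagonal and pentadiagonal matrices}

Let $D$ be given by (\ref{eq:D}) and let $c=1/(h_1h_2)$. The homotopy of \cite[Theorem 3.15]{ZH} is (\ref{eq:H}) with
\[
A=A(K)=\diag(A_1,\dots,A_m),
\]
where the $A_i$ are symmetric tridiagonal $n\times n$ matrices and $K\in\R^{2mn-m}$ lists their free entries. That theorem excludes the set $U_1$ of those $K$ for which $A(K)+D$ has a multiple eigenvalue, and the positive orthant $U_2$. The pentadiagonal variant in \cite{ZH} takes for $A$ a general symmetric matrix with the sparsity pattern of $D$, so that $K\in\R^{3mn-m-n}$.

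\begin{corollary}\label{cor:ZH}
Let $m,n\ge1$ and $\beta\in\R$. For both the tridiagonal and the pentadiagonal homotopy, statements (i)--(iii) of Theorem \ref{thm:main} hold for almost all $K$. In particular, they hold for almost all $K\in\R^{2mn-m}\setminus(U_1\cup U_2)$ in the tridiagonal case with $m\ge n\ge6$.
\end{corollary}

\begin{proof}
Write $A(K)=E+\diag(a)$, where $E$ is the off-diagonal part. By Remark \ref{rem:irr} and Theorem \ref{thm:main}, statement (i) holds for every $E$ and almost all $a$. By Fubini's theorem it holds for almost all $K$. Statement (ii) follows from (i), and (iii) holds for every $K$.
\end{proof}

Taking $E=0$ in Theorem \ref{thm:main} gives the one dimensional result \cite[Theorem 3.2]{ZH}. It also shows that the same diagonal homotopy is regular, for almost all $a$, in two and three dimensions.

\section{An example of a returning path}

We show that the exception in Theorem \ref{thm:main}(ii) occurs for the tridiagonal homotopy, for some $\beta>0$ and an open set of $K$ disjoint from $U_2$. Thus non-intersection cannot be understood to exclude it.

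Take $\Omega=[0,1]^2$, $V=\frac12(x^2+y^2)$ and $m=n=6$. Let $D_0$ be the leading $2\times2$ block of $D$, and note that $D_{12}\ne0$ and $D_{11}\ne D_{22}$. For $\varepsilon>0$, the matrix
\[
A=\diag(-2D_0,\,-\varepsilon^{-1}I_{N-2})
\]
has the form $A(K)$, with $K$ outside the closure of $U_2$. Multiply $H_3,\dots,H_N$ by $-\varepsilon$. The resulting system is smooth in $\varepsilon$, and at $\varepsilon=0$ these equations read $(1-t)\varphi_i=0$.

To solve the system at $\varepsilon=0$, put $(\varphi_1,\varphi_2)=r(\cos\theta,\sin\theta)$. The normalization gives $r=\sqrt c$, and the radial component of $(H_1,H_2)=0$ determines $\lambda$. The angular component is
\[
(2t-1)\,p(\theta)=t\beta\,q(\theta),
\]
where
\[
p=D_{12}\cos2\theta+\tfrac12(D_{22}-D_{11})\sin2\theta,\qquad q=\tfrac c4\sin4\theta .
\]
The zeros of $p$ are simple and $\pi/2$ apart, and $q$ takes the same nonzero value at all of them. Choose consecutive zeros $\theta_0<\theta_1$ between which $p$ has the sign opposite to this value. Then $q/p\to-\infty$ at both ends of $(\theta_0,\theta_1)$, so we can fix $\beta>0$ with $\beta q/p<1$ on this interval. It follows that $2p-\beta q\ne0$ on $[\theta_0,\theta_1]$, and that the solution
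\[
t(\theta)=\frac{p(\theta)}{2p(\theta)-\beta q(\theta)}
\]
lies in $(0,1)$ on $(\theta_0,\theta_1)$ and has simple zeros at $\theta_0$ and $\theta_1$.

Along this curve, on a slightly larger closed interval of $\theta$, we have $r\ne0$, $2p-\beta q\ne0$ and $t\ne1$. Hence the Jacobian matrix with respect to $(r,\lambda,t,\varphi_3,\dots,\varphi_N)$ is nonsingular. By the implicit function theorem, a $C^1$-close solution curve exists for a small $\varepsilon>0$, and then for all $K$ near the corresponding parameter. It contains an arc in $0\le t<1$ with both ends at $t=0$. The eigenvectors at the two ends are nearly orthogonal, so they are different even up to sign.

\section{Conclusion}

For an irreducible real symmetric matrix $D$, a random diagonal is enough to make the homotopy (\ref{eq:H}) regular on $0\le t<1$ with probability one, and its paths are always bounded. Neither random off-diagonal entries nor an analysis of the zeros of $\varphi$ on the grid is required. Regularity alone does not guarantee that every path reaches $t=1$.

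\begin{thebibliography}{9}

\bibitem{BC} W. Bao and Y. Cai, Mathematical theory and numerical methods for Bose-Einstein condensation, \emph{Kinet. Relat. Models}, 6 (2013), 1--135.

\bibitem{CMY} S.-N. Chow, J. Mallet-Paret and J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, \emph{Math. Comp.}, 32 (1978), 887--899.

\bibitem{Le} A. Lerario, Plenty of Morse functions by perturbing with sums of squares, arXiv:1111.3851, 2011.

\bibitem{LG} O. Lindblad and E. Guerrero, Simple eigenvalues and non-vanishing eigenvectors of the Anderson model, arXiv:2512.00278, 2025.

\bibitem{Mi} J. Milnor, \emph{Topology from the Differentiable Viewpoint}, University Press of Virginia, 1965.

\bibitem{ZH} X. Zhang and H. Huo, Homotopy methods for eigenvector-dependent nonlinear eigenvalue problems, arXiv:2101.09043, 2021.

\end{thebibliography}

\end{document}
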